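\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\Large\bf Exact Worst-Case Errors of Noisy Signal Recovery under Cumulative Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}~~We determine how large the errors of the Lasso, the Dantzig selector and quadratically constrained basis pursuit (QCBP) can be when the cumulative coherence $\mu_1$ of the measurement matrix is bounded. For the Lasso with $\|A^*z\|_\infty\le\lambda/2$, we find the exact worst-case $\ell_1$ error over $s$-sparse signals for every profile $\phi$ bounding $\mu_1$. It is finite if and only if $\phi(4s-2)<1$ and $\phi(4s-1)\le1$, which is strictly more than noiseless recovery requires. For the Dantzig selector we obtain a bound that is attained in $\ell_1$ and $\ell_\infty$ at every noise level and every distance from sparsity. For QCBP the worst-case error is exactly $2\eta/\sqrt{1-\nu}$ under $\mu_1(40s/19-1)\le\nu$ with $s\ge2$, but has order $\eta/(1-\nu)$ under $\mu_1(2s-1)\le\nu$. We also derive an oracle inequality for the Lasso and a restricted eigenvalue bound.

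\section{Introduction}\label{s1}

Compressed sensing \cite{CRT,D} studies the reconstruction of a nearly sparse signal $x\in\R^n$ from measurements
\begin{align*}
b=Ax+z,
\end{align*}
where $A\in\R^{m\times n}$ is known and $z$ is noise. Three convex programs are commonly used. They are the Dantzig selector \cite{CT}
\begin{align}\label{DS}
\min_{y\in\R^n}\|y\|_1\quad\text{subject to}\quad\|A^*(b-Ay)\|_\infty\le\eta,
\end{align}
quadratically constrained basis pursuit (QCBP) \cite{DET}
\begin{align}\label{QCBP}
\min_{y\in\R^n}\|y\|_1\quad\text{subject to}\quad\|b-Ay\|_2\le\eta,
\end{align}
and the Lasso \cite{Ti}
\begin{align}\label{Lasso}
\min_{y\in\R^n}\ \lambda\|y\|_1+\tfrac12\|Ay-b\|_2^2 .
\end{align}
We write $\hat x^{DS}$, $\hat x^{\ell_2}$ and $\hat x^L$ for arbitrary minimizers. Our hypotheses concern the following function, which goes back to Donoho and Elad \cite{DE} and Tropp \cite{T04}.

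\begin{definition}
Let $A$ have columns $A_1,\dots,A_n$ of unit $\ell_2$ norm. Its cumulative coherence at an integer $r\ge0$ is
\[
\mu_1(r)=\max_i\ \max_{|T|\le r,\ i\notin T}\ \sum_{j\in T}|\langle A_i,A_j\rangle| .
\]
We extend $\mu_1$ to $[0,\infty)$ by linear interpolation. The coherence of $A$ is $\mu=\mu_1(1)$.
\end{definition}

Tropp \cite{T04} proved exact recovery of $s$-sparse signals from noiseless data when $\mu_1(s-1)+\mu_1(s)<1$. Li and Chen \cite{LC} treated noisy data. In its basic form, their main result \cite[Theorem 2.4]{LC} assumes $\Delta=1-\mu_1(s-1)-\mu_1(2s-1)>0$ and gives, for $s$-sparse $x$,
\[
\|\hat x^{DS}-x\|_2\le\frac{2\sqrt{2s}}{\Delta}\eta,\qquad
\|\hat x^{\ell_2}-x\|_2\le\frac{2\sqrt{2(1+\mu_1(s-1))}}{\Delta}\eta .
\]
An extra term covers general $x$. For the Lasso with $\|A^*z\|_\infty\le\lambda/2$ they require $\mu_1(s-1)+\mu_1(4s-1)<1/\sqrt3$ \cite[Theorem 2.9]{LC}.

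More is known in terms of $\mu$ alone. Cai, Wang and Xu \cite{CWX} proved that \eqref{DS} and \eqref{QCBP} are stable under the sharp condition $\mu<1/(2s-1)$. For the Lasso with $\|A^*z\|_\infty\le\lambda/2$, Li and Chen \cite{LC2} obtained the condition $\mu<1/(4s)$. Wang, Zhang, Wang and Wang \cite{WZWW} reached $\mu<1/(2s-1)$ for the Lasso when $\|z\|_2$ is bounded. For noise with bounded correlations they used a different program, and noted that the sharpness of the condition in \cite{LC} had not been discussed. Further bounds of coherence type are in \cite{BEE,F,Lo,T06,ZT}. Sharp restricted isometry thresholds are given in \cite{CZ} for the constrained programs and in \cite{ZR} for the Lasso with a suitably chosen $\lambda$.

In this paper we weaken the hypotheses of \cite{LC} and then show, by constructing extremal matrices, that the new error bounds are exact. The results are as follows.

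First, we settle the Lasso. Let $\|A^*z\|_\infty\le\lambda/2$, and let $\phi$ be any profile, that is, a function with the monotonicity properties of a cumulative coherence (Definition \ref{profile}). Over all matrices with $\mu_1\le\phi$ and all $s$-sparse $x$,
\[
\sup\|\hat x^L-x\|_1=
\begin{cases}
\displaystyle\frac\lambda2\max_{s\le N<4s}\frac{4s-N}{1-\phi(N-1)},&\phi(4s-1)\le1,\\[2mm]
\infty,&\phi(4s-1)>1
\end{cases}
\]
(Theorem \ref{Lexact}). In particular, the coherence threshold is exactly $\mu\le1/(4s-1)$, and there the worst-case error jumps from $(4s-1)\lambda/2$ to infinity. The upper bound (Theorem \ref{Lupper}) covers all signals, all $\ell_q$ norms and every noise level below $\lambda$.

Second, under $\nu=\mu_1(2s-1)<1$ we bound the error of the Dantzig selector in every $\ell_q$ norm (Theorem \ref{DSupper}). For $q=1,\infty$ the whole bound is attained, including the term for non-sparse signals. For sparse signals the worst-case error is $2(2s)^{1/q}\eta/(1-\nu)$ for every $q$ (Theorem \ref{DSexact}).

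Third, we show that QCBP amplifies noise by exactly $2/\sqrt{1-\nu}$ in the worst case if $s\ge2$ and $\mu_1(k-1)\le\nu$ with $k\ge40s/19$. For $k=2s$ the amplification is still bounded independently of $s$, but its order is $1/(1-\nu)$ (Theorems \ref{Qupper} and \ref{Qexact}).

Section \ref{s2} contains the upper bounds and Section \ref{s3} the matching examples. Sections \ref{s4} and \ref{s5} treat Gaussian noise and the restricted eigenvalue condition.

Throughout, measurement matrices are real with unit columns, $s\ge1$ is an integer, and $1\le q\le\infty$. We put $G=A^*A$, and $W$ is the matrix with zero diagonal and $W_{ij}=|G_{ij}|$ for $i\ne j$. The vector $u_T$ agrees with $u$ on $T$ and vanishes elsewhere, $\|u\|_0=|\supp u|$, and $\one$ is the all-ones vector. The operations $|u|$ and $\sgn u$ act entrywise, with $\sgn0=0$. Finally, $\sigma_s=\min_{|S|\le s}\|x_{S^c}\|_1$.

\section{Stable Recovery}\label{s2}

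\subsection{Properties of Cumulative Coherence}

We begin with three elementary facts. The third is standard for $q=2$ \cite[Theorem 5.3]{FR}.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] $\mu_1(r)$ is nondecreasing and $\mu_1(r)/r$ is nonincreasing.
\item[(ii)] If $r,t\ge0$, $\|u\|_\infty\le t$ and $\sum_{j\ne i}|u_j|\le rt$, then $(W|u|)_i\le t\mu_1(r)$.
\item[(iii)] If $1\le|T|\le k$, the principal submatrix $W_{TT}$ has $\ell_q\to\ell_q$ norm at most $\mu_1(k-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega_1\ge\omega_2\ge\cdots$ be the entries of row $i$ of $W$, followed by zeros, and let $\Omega_i(l)=\omega_1+\dots+\omega_l$. Then $\mu_1(l)=\max_i\Omega_i(l)$. Each $\Omega_i(l)$ is nondecreasing and each $\Omega_i(l)/l$ is nonincreasing, which gives (i) at the integers. Between consecutive integers $\mu_1(r)/r$ has the form $c+c'/r$ and so is monotone. This proves (i).

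For (ii), write $r=l+\theta$ with $l$ an integer and $0\le\theta<1$. The sum $(W|u|)_i$ is largest when the mass of $|u|$ is placed on the largest entries of the row. Hence it is at most
$t\big((1-\theta)\Omega_i(l)+\theta\Omega_i(l+1)\big)\le t\mu_1(r)$.

All row and column sums of $W_{TT}$ are at most $\mu_1(k-1)$, so (iii) follows from Schur's test.
\end{proof}

Splitting an error into a sparse part and a flat part is a familiar device; see \cite{CZ}. We split by soft thresholding, at a level chosen so that the images of the two parts have nonnegative inner product.

\begin{lemma}\label{split}
Let $h\in\R^n$, let $k\ge1$ be real, and put $\gamma=1-\mu_1(k-1)$. There is $t\ge0$, with $t>0$ whenever $\|h\|_0\ge k$, such that the vectors
\[
w_i=\sgn(h_i)\min\{|h_i|,t\},\qquad v=h-w
\]
satisfy $\|w\|_1=kt$, $\|w\|_q\le k^{1/q}t$, $\|v\|_0\le k$ and
\begin{gather}
\sgn(h_i)(Gw)_i\ge\gamma t\qquad(i\in\supp v),\label{pointwise}\\
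\|Av\|_2^2\ge\gamma\|v\|_2^2,\qquad\langle Av,Aw\rangle\ge\gamma t\|v\|_1.\label{energy}
\end{gather}
\end{lemma}

\begin{proof}
If $\|h\|_0<k$, take $t=0$. Otherwise, consider the continuous function $t\mapsto\sum_i\min\{|h_i|/t,1\}$. It equals $\|h\|_0$ for small $t>0$ and tends to $0$ at infinity, so it takes the value $k$ at some $t>0$. Each $i\in\supp v$ contributes $1$ to this sum, so $\|v\|_0\le k$. The bound on $\|w\|_q$ follows from $\|w\|_1=kt$ and $\|w\|_\infty\le t$.

If $i\in\supp v$, then $|w_i|=t$ and $\sum_{j\neq i}|w_j|=(k-1)t$. By Lemma \ref{basic}(ii),
$\sgn(h_i)(Gw)_i\ge t-(W|w|)_i\ge\gamma t$. Multiplying by $|v_i|$ and summing gives the second inequality in \eqref{energy}. The first follows from Lemma \ref{basic}(iii).
\end{proof}

\begin{lemma}\label{subgrad}
In the setting of Lemma \ref{split}, let $g$ be a subgradient of $\|\cdot\|_1$ at $x+h$. Then $g_i=\sgn h_i$ whenever $|h_i|>|x_i|$, and
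\begin{align}\label{gw}
\langle g,w\rangle\ge(k-2s)t-2\sigma_s .
\end{align}
\end{lemma}

\begin{proof}
If $|h_i|>|x_i|$, then $x_i+h_i$ has the sign of $h_i$, and $g_iw_i=|w_i|$. Otherwise $|w_i|\le\min\{|x_i|,t\}$. In both cases $g_iw_i\ge|w_i|-2\min\{|x_i|,t\}$. Sum over $i$ and use $\sum_i\min\{|x_i|,t\}\le st+\sigma_s$.
\end{proof}

\subsection{Stable Recovery for the Dantzig Selector and QCBP}

\begin{theorem}\label{DSupper}
Suppose that $\nu=\mu_1(2s-1)<1$ and $\|A^*z\|_\infty\le\eta$. Put
\begin{align}\label{Mdef}
M=\frac{2}{1-\nu}\Big(\eta+\frac{\nu\sigma_s}{2s-1}\Big).
\end{align}
Then
\begin{align}\label{DSbound}
\|\hat x^{DS}-x\|_q\le M^{1-1/q}(2sM+2\sigma_s)^{1/q}.
\end{align}
In particular,
\begin{align}\label{DSl2}
\|\hat x^{DS}-x\|_2\le\frac{2\sqrt{2s}}{1-\nu}\eta+\Big(\frac{4s\nu}{(2s-1)(1-\nu)}+1\Big)\frac{\sigma_s}{\sqrt{2s}} .
\end{align}
\end{theorem}

\begin{theorem}\label{Qupper}
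Let $\|z\|_2\le\eta$. Suppose that $k>2s$ is real and $\mu_1(k-1)<1$. Put $L=k/(k-2s)$ and $C=\max\{1,\sqrt{(L+7)/27}\}$, so that $C=1$ when $k\ge40s/19$. Then
\begin{align}\label{Qbound}
\|\hat x^{\ell_2}-x\|_2\le\frac{2C}{\sqrt{1-\mu_1(k-1)}}\eta+\frac{2\sqrt k}{k-2s}\sigma_s .
\end{align}
If we assume only $\nu=\mu_1(2s-1)<1$, then
\begin{align}\label{Q2s}
\|\hat x^{\ell_2}-x\|_2&\le\max\Big\{\frac{2\sqrt2}{\sqrt{1-\nu}},\frac{6}{5(1-\nu)}\Big\}\eta\nonumber\\
&\quad+\Big(\frac{8s\nu}{(2s-1)(1-\nu)}+1\Big)\frac{\sigma_s}{\sqrt{2s}} .
\end{align}
\end{theorem}

In both theorems $x$ is feasible, so the error $h$ satisfies $\|x+h\|_1\le\|x\|_1$. Choose $S$ with $|S|\le s$ and $\|x_{S^c}\|_1=\sigma_s$. The triangle inequality gives the usual cone constraint \cite{CRT}
\begin{align}\label{cone}
\|h\|_1\le2\|h_S\|_1+2\sigma_s .
\end{align}

\begin{proof}[Proof of Theorem \ref{DSupper}]
Let $h=\hat x^{DS}-x\ne0$. Then $\|Gh\|_\infty\le2\eta$. As in \cite{Lo}, we look at a coordinate with $|h_i|=\|h\|_\infty=:t$. By \eqref{cone}, $\sum_{j\ne i}|h_j|\le rt$ with $r=2s-1+2\sigma_s/t$. Parts (ii) and (i) of Lemma \ref{basic} give
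\[
t\le2\eta+t\mu_1(r)\le2\eta+\frac{tr\nu}{2s-1}=2\eta+\nu t+\frac{2\nu\sigma_s}{2s-1}.
\]
Thus $\|h\|_\infty\le M$, and $\|h\|_1\le2sM+2\sigma_s$ by \eqref{cone}. Interpolation gives \eqref{DSbound}. Finally, \eqref{DSl2} follows from $\sqrt{2sM^2+2\sigma_sM}\le\sqrt{2s}M+\sigma_s/\sqrt{2s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Qupper}]
Apply Lemma \ref{split} to $h=\hat x^{\ell_2}-x$. Put $d=k-2s$, $t_0=\max\{0,t-2\sigma_s/d\}$, and
\[
F(\tau)^2=\|v\|_2^2+2\tau\|v\|_1+k\tau^2
=k\Big(\tau+\frac{\|v\|_1}{k}\Big)^2+\Big(\|v\|_2^2-\frac{\|v\|_1^2}{k}\Big).
\]
The last bracket is nonnegative because $\|v\|_0\le k$. Hence $F\ge0$ is $\sqrt k$-Lipschitz, and
\[
\|h\|_2\le F(t)\le F(t_0)+2\sqrt k\,\sigma_s/d .
\]
So \eqref{Qbound} will follow from
\begin{align}\label{goal}
\gamma F(t_0)^2\le4C^2\eta^2 .
\end{align}
Let $X=\|Av\|_2$ and $P=\langle Av,Aw\rangle\ge0$. Then $X^2+2P\le\|Ah\|_2^2\le4\eta^2$. If $t_0=0$, this and \eqref{energy} give \eqref{goal}.

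Suppose that $t_0>0$. By \eqref{cone},
\[
kt+\|v\|_1=\|h\|_1\le2st+2\|v\|_1+2\sigma_s,
\]
which says that $dt_0\le\|v\|_1$. Hence $\beta=dt_0/\|v\|_1$ lies in $(0,1]$. Also $X>0$, so $Ah\ne0$.

We now use the optimality conditions. The residual $r=b-A\hat x^{\ell_2}=z-Ah$ differs from $z$, and both have norm at most $\eta$. So the midpoint of $x$ and $\hat x^{\ell_2}$ is strictly feasible. By the Karush--Kuhn--Tucker theorem, some subgradient $g$ of $\|\cdot\|_1$ at $\hat x^{\ell_2}$ equals $\xi A^*r$, where $\xi\ge0$ and $\xi(\eta-\|r\|_2)=0$. By \eqref{gw},
\[
\langle g,w\rangle\ge dt_0=\beta\|v\|_1>0 .
\]
Thus $\xi>0$ and $\|r\|_2=\eta$. Since $\|v\|_1\ge-\langle g,v\rangle$, we also get $\langle r,Aw\rangle\ge-\beta\langle r,Av\rangle$. Expanding $\|r+Ah\|_2^2=\|z\|_2^2\le\|r\|_2^2$ therefore yields
\[
X^2+2P\le\|Ah\|_2^2\le-2\langle r,Ah\rangle\le-2(1-\beta)\langle r,Av\rangle\le2(1-\beta)\eta X .
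\]
Square this, divide by $X^2$, and use \eqref{energy} and $t_0\le t$. The result is
\begin{align}\label{fourP}
\gamma\big(\|v\|_2^2+4t_0\|v\|_1\big)\le X^2+4P\le4(1-\beta)^2\eta^2 .
\end{align}

Since $kt_0^2=L\beta t_0\|v\|_1$, we have $F(t_0)^2=\|v\|_2^2+(2+L\beta)t_0\|v\|_1$. By \eqref{fourP},
\[
\gamma F(t_0)^2\le4\eta^2\max\Big\{1,\frac{(1-\beta)^2(2+L\beta)}4\Big\}.
\]
Let $\Lambda=\max\{L,20\}$. Apply the inequality of arithmetic and geometric means to the three numbers $\Lambda(1-\beta)/2$, $\Lambda(1-\beta)/2$ and $2+\Lambda\beta$. It gives
\[
\frac{(1-\beta)^2(2+\Lambda\beta)}4\le\frac{(\Lambda+2)^3}{27\Lambda^2}\le\frac{\Lambda+7}{27}=C^2 .
\]
This proves \eqref{goal}.

It remains to prove \eqref{Q2s}. If $\nu=0$, then $\|h\|_2=\|Ah\|_2\le2\eta$. Otherwise take $k=2s+d$ with $d=(2s-1)(1-\nu)/(2\nu)$. Lemma \ref{basic}(i) gives $1-\mu_1(k-1)\ge(1-\nu)/2$. Also $L\le1+4\nu/(1-\nu)$, so
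\[
C^2\le\max\Big\{1,\frac{8-4\nu}{27(1-\nu)}\Big\}\le\max\Big\{1,\frac{4}{23(1-\nu)}\Big\},
\]
because the first fraction exceeds $1$ only when $\nu>19/23$. Insert these estimates in \eqref{Qbound}, and use $2\sqrt{8/23}<6/5$ and $2\sqrt k/d\le(4s/d+1)/\sqrt{2s}$.
\end{proof}

\begin{remark}
For every value of its free parameter, the hypothesis of \cite[Theorem 2.4]{LC} implies $\nu<1$, and its noise constants are at least $2\sqrt{2s}/(1-\nu)$ and $2\sqrt2/(1-\nu)$. Ours are never larger. With $\nu$ replaced by $(2s-1)\mu$, inequality \eqref{DSl2} becomes the coherence bound stated in \cite[Theorem 2.4]{LC2} on the basis of \cite{CWX}.
\end{remark}

\subsection{Stable Recovery for the Lasso}

From now on, for $0<\eps<\lambda$ we write
\begin{align}\label{Kdef}
K=\frac{2s\lambda}{\lambda-\eps},\qquad f_i=\min\{|x_i|,\lambda+\eps\}.
\end{align}
Thus $K>2s$, and $K=4s$ in the setting $\eps=\lambda/2$ of \cite{LC}.

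\begin{theorem}\label{Lupper}
Let $\|A^*z\|_\infty\le\eps$ and $h=\hat x^L-x$.
\begin{enumerate}
\item[(a)] If $k>K$ is real and $\mu_1(k-1)<1$, then for every $x$
\[
\|h\|_q\le\frac{\|f\|_q}{1-\mu_1(k-1)}+\frac{K}{k-K}\,\frac{k^{1/q}}{s}\,\sigma_s .
\]
\item[(b)] If $x$ is $s$-sparse and $\mu_1(K-1)\le1$, then $N=\|h\|_0<K$. If $N\ge1$, then
\begin{align}
\big(1-\mu_1(N-1)\big)\|h\|_q&\le\|f\|_q,\label{Lq}\\
\big(1-\mu_1(N-1)\big)\|h\|_1&\le2\lambda\min\{s,N\}-(\lambda-\eps)N.\label{L1}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
Optimality means that $Gh=A^*z-\lambda g$ for a subgradient $g$ of $\|\cdot\|_1$ at $\hat x^L$. Apply Lemma \ref{split}, with $k=K$ in case (b). In both cases $\gamma\ge0$. By \eqref{energy} and \eqref{gw},
\begin{align}\label{level}
\|Aw\|_2^2\le\langle Aw,Ah\rangle&=\langle Aw,z\rangle-\lambda\langle g,w\rangle\nonumber\\
&\le\eps kt-\lambda(k-2s)t+2\lambda\sigma_s\nonumber\\
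&=2\lambda\sigma_s-(\lambda-\eps)(k-K)t .
\end{align}
For $i\in T=\supp v$, inequality \eqref{pointwise} gives
\begin{align}\label{row}
|v_i|-(W|v|)_i\le\sgn(h_i)(Gv)_i\le\sgn(h_i)(Gh)_i\le\eps-\lambda g_i\sgn h_i .
\end{align}
If $|h_i|>|x_i|$, the right side equals $\eps-\lambda<0$ by Lemma \ref{subgrad}. If $|h_i|\le|x_i|$, the right side is at most $\lambda+\eps$ and the left side is at most $|x_i|$. So in all cases
\begin{align}\label{compare}
|v_i|\le(W|v|)_i+f_i\qquad(i\in T).
\end{align}

(a) Lemma \ref{basic}(iii) and \eqref{compare} give $\gamma\|v\|_q\le\|f\|_q$. By \eqref{level}, $t\le K\sigma_s/(s(k-K))$. Now use $\|h\|_q\le\|v\|_q+k^{1/q}t$.

(b) Here \eqref{level} forces $Aw=0$, and then its first line shows that $\langle g,w\rangle=0$. Since $K>2s$, inequality \eqref{gw} gives $t=0$. Hence $\|h\|_0<K$ and $v=h$. Inequality \eqref{Lq} follows from \eqref{compare} and Lemma \ref{basic}(iii). To obtain \eqref{L1}, sum \eqref{row} over $T$. The left sides add up to at least $(1-\mu_1(N-1))\|h\|_1$. The right side equals $\eps-\lambda$ when $x_i=0$, and is larger by at most $2\lambda$ at the other indices, of which there are at most $\min\{s,N\}$.
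\end{proof}

\begin{remark}
If $\|A^*z\|_\infty\le\lambda/2$ and $\nu=\mu_1(4s-1)<1$, then for every $x$
\begin{align}\label{Lsimple}
\|\hat x^L-x\|_2\le\frac{3\sqrt s\,\lambda}{1-\nu}+\frac{2+5\nu}{1-\nu}\,\frac{\sigma_s}{\sqrt s}.
\end{align}
Indeed, $\|f\|_2^2\le\frac94s\lambda^2+\frac32\lambda\sigma_s$, so $\|f\|_2\le\frac32\sqrt s\lambda+\sigma_s/(2\sqrt s)$. If $\nu=0$, let $k\to\infty$ in (a). Otherwise take $k=4s+d$ with $d=(4s-1)(1-\nu)/(2\nu)$. Then $1-\mu_1(k-1)\ge(1-\nu)/2$ and
\[
\frac{4\sqrt k}{d}\le\Big(\frac{8s}d+1\Big)\frac1{\sqrt s}\le\Big(\frac{16\nu}{3(1-\nu)}+1\Big)\frac1{\sqrt s},
\]
which gives \eqref{Lsimple}. This replaces the condition $\mu_1(s-1)+\mu_1(4s-1)<1/\sqrt3$ of \cite{LC}. It also removes the factors $1/\mu_1(s-1)$ and $1/\mu$ from the noise terms in \cite{LC} and \cite{LC2}.
\end{remark}

\section{Worst-Case Errors}\label{s3}

Lemma \ref{basic}(i) suggests the following way to describe a hypothesis on $\mu_1$.

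\begin{definition}\label{profile}
A profile is a nondecreasing function $\phi$ on $[0,\infty)$ that is linear between consecutive integers, with $\phi(0)=0$ and $\phi(r)/r$ nonincreasing. The class $\mathcal A(\phi)$ consists of all matrices, of any size, with unit columns and $\mu_1\le\phi$.
\end{definition}

The profile $\phi(r)=\mu r$ describes coherence at most $\mu$. For an integer $l\ge1$, the profile $\phi(r)=\nu\max\{1,r/l\}$ describes the single condition $\mu_1(l)\le\nu$.

In this section $S=\{1,\dots,s\}$. We often specify a positive semidefinite $G$ with unit diagonal and take $A=G^{1/2}$. If $G$ is positive definite, $A^*z$ can be prescribed freely. Square examples can be made underdetermined without changing the errors. To do so, take the direct sum with the $J+1$ vertices of a regular simplex in $\R^J$, and put zero signal and zero noise on the new block. This stays in $\mathcal A(\phi)$ as soon as $\phi(J)\ge1$.

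\begin{example}\label{simplex}
For $N\ge2$ and $0\le\nu\le1$, let $\Gamma_N(\nu)$ be the $N\times N$ matrix with unit diagonal and all other entries $-\nu/(N-1)$. Put $\Gamma_1(0)=(1)$. Then $\Gamma_N(\nu)\one=(1-\nu)\one$, and the other eigenvalues are at least $1$. For $N\ge2$ the cumulative coherence is $\nu\min\{1,r/(N-1)\}$. It is bounded by any profile with $\phi(N-1)\ge\nu$.
\end{example}

\begin{example}\label{twoblock}
Let $0<\mu<1/(2s-1)$, $\alpha=\sqrt{(1-(s-1)\mu)/s}$ and $\beta=\mu/\alpha$. Then $\beta<\alpha$, so $\beta^2<\mu$. Choose $\delta\ge0$ with $\beta^2+\delta^2\le\mu$, and an integer $N\ge1+1/\mu$. Take the $s+N$ columns
\[
\alpha e_1+p_i\quad(1\le i\le s),\qquad \beta e_1+\delta e_2+p'_j\quad(1\le j\le N).
\]
Here $e_1,e_2$ are orthonormal. The $p_i$ and the $p'_j$ are the vertices of two regular simplices centred at $0$, with squared radii $1-\alpha^2$ and $1-\beta^2-\delta^2$. Their spans are orthogonal to each other and to $e_1,e_2$. (For $s=1$, $p_1=0$.)

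Distinct columns have inner product $-\mu$ in the first group, $\mu$ across the groups, and
\[
\beta^2+\delta^2-\frac{1-\beta^2-\delta^2}{N-1}\in[-\mu,\mu]
\]
in the second group. So the coherence is $\mu$, and $\mu_1(2s-1)=(2s-1)\mu$.
\end{example}

\subsection{Worst-Case Error of the Dantzig Selector}

\begin{theorem}\label{DSexact}
Let $0<\nu<1$, $\eta>0$ and a value $\sigma_s\ge0$ be given. There are a matrix with coherence $\nu/(2s-1)$ and $\mu_1(2s-1)=\nu$, a signal with this value of $\sigma_s$, noise with $\|A^*z\|_\infty\le\eta$, and a minimizer of \eqref{DS} for which \eqref{DSbound} is an equality at $q=1$ and $q=\infty$. If $\sigma_s=0$, equality holds for all $q$.
\end{theorem}

The main step is to make a prescribed vector a minimizer. We do this by adding many almost orthogonal columns.

\begin{lemma}\label{force}
Let $G_0$ be positive definite with unit diagonal. Let $x,y$ have disjoint supports, with $\|y\|_1=\theta\|x\|_1$ for some $0<\theta\le1$, and $\|G_0(y-x)\|_\infty\le2\eta$. Put $g=\sgn y+\theta\sgn x$ and
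\[
G=\begin{pmatrix}G_0&\frac2J\,g\one^*\\[1mm]\frac2J\,\one g^*&I_J\end{pmatrix},
\]
and extend $x,y$ by zeros. For large $J$ the matrix $G$ is positive definite, and there is $z$ with $\|A^*z\|_\infty\le\eta$ such that $y$ solves \eqref{DS}. If $\theta<1$, every solution is supported in $\supp y$.
\end{lemma}

\begin{proof}
The Schur complement $G_0-\frac4Jgg^*$ is positive definite for large $J$. Let $c=\frac12G_0(y-x)$. Since $\langle g,y-x\rangle=0$, we have $G(y-x)=(2c,0)$. Choose $z$ with $A^*z=(c,\eta\one)$. Then $A^*(b-Ay)=(-c,\eta\one)$, so $y$ is feasible.

Let $p=(0,\frac12\one)$, so that $Gp=(g,\frac12\one)$. Every feasible $y'$ satisfies
\[
\langle p,A^*(b-Ay')\rangle\le J\eta/2=\langle p,A^*(b-Ay)\rangle .
\]
Hence $\|y'\|_1\ge\langle Gp,y'\rangle\ge\langle Gp,y\rangle=\|y\|_1$. If $\theta<1$, then $|Gp|<1$ outside $\supp y$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{DSexact}]
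Put $\mu=\nu/(2s-1)$ and let $M$ be as in \eqref{Mdef}. We apply Lemma \ref{force} with $\theta=1$ and $J$ so large that $2/J\le\mu$.

If $\sigma_s=0$, take $G_0=\Gamma_{2s}(\nu)$, $x=M\one_S$ and $y=-M\one_{S^c}$. Then $G_0(x-y)=2\eta\one$ and $\|x-y\|_q=(2s)^{1/q}M$.

If $\sigma_s>0$, put $B=sM+2\sigma_s$ and $\mu'=\mu sM/B<\mu$. The definition of $M$ says that
\begin{align}\label{balance}
\big(1-(s-1)\mu\big)M-\mu B=2\eta .
\end{align}
Let $G_0$ have order $s+2N$ and unit diagonal. Its off-diagonal entries are $-\mu$ when at least one index is in $S$, and $\mu'$ otherwise. For a vector $u$, let $a$ and $a'$ be the sums of its entries on $S$ and on $S^c$. Then
\begin{align*}
\langle u,G_0u\rangle&=(1+\mu)\|u_S\|_2^2-\mu a^2-2\mu aa'+\mu'a'^2+(1-\mu')\|u_{S^c}\|_2^2\\
&\ge\frac{2\eta}M\|u_S\|_2^2+(1-\mu')\|u_{S^c}\|_2^2 .
\end{align*}
Here we used $\mu'a'^2-2\mu aa'\ge-\mu^2a^2/\mu'$, $a^2\le s\|u_S\|_2^2$ and \eqref{balance}. So $G_0$ is positive definite.

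Let $x$ equal $M$ on $S$, $\sigma_s/N$ on the next $N$ indices, and zero on the rest. Let $y$ equal $-(sM+\sigma_s)/N$ on the last $N$ indices and zero on the rest. Then $\|x\|_1=\|y\|_1$. For $u=x-y$, the entry $(G_0u)_i$ equals $2\eta$ on $S$ and $(1-\mu')u_i=O(1/N)$ off $S$. Thus Lemma \ref{force} applies for large $N$. For large $N$, moreover, $x$ has the prescribed $\sigma_s$, $\|u\|_\infty=M$ and $\|u\|_1=2sM+2\sigma_s$.
\end{proof}

\begin{remark}
No rule for choosing among minimizers improves the bound. Replace $(x,y)$ above by $(\rho x,\rho\theta y)$, where $\theta<1$ and $\rho$ is chosen so that $\rho\|G_0(\theta y-x)\|_\infty=2\eta$. By Lemma \ref{force}, every minimizer is supported in $\supp y$ and has $\ell_1$ norm $\rho\theta\|y\|_1$. Since $|y|$ is constant on its support, every minimizer has error at least $\rho\|\theta y-x\|_q$. Finally $\rho\to1$ as $\theta\to1$.
\end{remark}

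\subsection{Worst-Case Error of QCBP}

\begin{theorem}\label{Qexact}
For $\eta>0$ and $0\le\nu<1$, let $\mathcal Q(k,\nu)$ be the supremum of $\|\hat x^{\ell_2}-x\|_2$ over matrices with $\mu_1(k-1)\le\nu$, $s$-sparse signals, and noise with $\|z\|_2\le\eta$.
\begin{enumerate}
\item[(a)] If $s\ge2$ and $k\ge40s/19$, then $\mathcal Q(k,\nu)=2\eta/\sqrt{1-\nu}$.
\item[(b)] If $s\ge1$ and $\nu\ge5/6$, then
$\displaystyle\frac{\eta}{5(1-\nu)}\le\mathcal Q(2s,\nu)\le\frac{6\eta}{5(1-\nu)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{Qupper}.

(a) Take $G=\Gamma_s(\nu)$, a multiple $x$ of $\one$ with $\|Ax\|_2=2\eta$, and $z=-Ax/2$. Then $\|b\|_2=\eta$, so $\hat x^{\ell_2}=0$. The error is $\|x\|_2=2\eta/\sqrt{1-\nu}$.

(b) Use Example \ref{twoblock} with $\mu=\nu/(2s-1)$ and $\delta=\alpha-\beta=(1-\nu)/(s\alpha)$. This choice is allowed: $1-\nu\le s\mu$ gives $\delta\le\beta$, and so $\beta^2+\delta^2\le\alpha\beta=\mu$.

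Define $B$ and $H$ by $B\delta=(1-1/\sqrt2)\eta$ and $sH\alpha=B\beta+\eta/\sqrt2$. Put
\[
x=H\one_S,\qquad y=\frac BN\one_{S^c},\qquad z=\eta e_2 .
\]
Then $r=b-Ay=\eta(e_1+e_2)/\sqrt2$ has norm $\eta$, and $A^*r=(\alpha\eta/\sqrt2)\one$. Every feasible $y'$ satisfies $\langle r,b-Ay'\rangle\le\eta^2=\langle r,b-Ay\rangle$. Hence $\|y'\|_1\ge\langle\one,y'\rangle\ge\|y\|_1$, and $y$ is a minimizer. Since $\eta/\sqrt2\ge B\delta$, we have $sH\ge B$. As $s\alpha^2\ge1/2$,
\[
\|y-x\|_2\ge\frac B{\sqrt s}=\Big(1-\frac1{\sqrt2}\Big)\frac{\sqrt s\,\alpha\,\eta}{1-\nu}\ge\frac{\eta}{5(1-\nu)} .\qedhere
\]
\end{proof}

\begin{remark}
In the example for (a), the signals $x$ and $0$ are both consistent with the data. So on this class no recovery method has worst-case error less than half that of QCBP.
\end{remark}

\subsection{Worst-Case Error of the Lasso}

Fix $0<\eps<\lambda$ and let $K$ be as in \eqref{Kdef}. Let $\mathcal E_q(\phi)$ be the supremum of $\|\hat x^L-x\|_q$ over $A\in\mathcal A(\phi)$, $s$-sparse signals, and noise with $\|A^*z\|_\infty\le\eps$.

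\begin{theorem}\label{Lexact}
Let $\phi$ be a profile.
\begin{enumerate}
\item[(a)] If $\phi(K-1)\le1$, then
\begin{align}\label{formula}
\mathcal E_1(\phi)=\max_{N\in\mathbb Z,\ s\le N<K}\frac{(\lambda-\eps)(K-N)}{1-\phi(N-1)},
\end{align}
where a zero denominator gives the value $\infty$.
\item[(b)] If $\phi(K-1)>1$, and either $K$ is an integer or $\phi$ is linear, then $\mathcal E_q(\phi)=\infty$ for all $q$.
\item[(c)] If $s\ge2$ and $0\le\nu<1$, the worst-case $\ell_q$ error over the matrices with $\mu_1(K-1)\le\nu$ is $s^{1/q}(\lambda+\eps)/(1-\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The upper bound is \eqref{L1}. Indeed, for $N\ge s$ its right side is $(\lambda-\eps)(K-N)$. A support size $N<s$ gives at most the term $N=s$ of \eqref{formula}, which equals $s(\lambda+\eps)/(1-\phi(s-1))$.

For the lower bound we may assume that no denominator vanishes; otherwise apply the result to $\theta\phi$ and let $\theta\uparrow1$. Let $N$ attain the maximum, take $G=\Gamma_N(\phi(N-1))$, and define $u$ by
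\[
Gu=2\lambda\one_S-(\lambda-\eps)\one .
\]
Summing these equations shows that $\sum_iu_i$ equals the right side of \eqref{formula}.

We claim that $u\ge0$. This is clear if $N=s$. If $N>s$, put $\mu=\phi(N-1)/(N-1)$. By symmetry $u$ takes one value $U$ on $S$ and one value $U'$ off $S$, and
\[
(1+\mu)(U-U')=2\lambda,\qquad\big(1-(s-1)\mu\big)U=\lambda+\eps+(N-s)\mu U' .
\]
If $U'<0$, then $(s-1)\mu\le\phi(s-1)$ gives
\[
\sum_iu_i<sU\le\frac{s(\lambda+\eps)}{1-\phi(s-1)},
\]
contrary to the choice of $N$. So $U>U'\ge0$.

Now take $x=-u_S$ and $A^*z=\eps\one$. The vector $x+u=u_{S^c}$ is nonnegative and vanishes on $S$, and $A^*z-Gu=\lambda(\one-2\cdot\one_S)$. So $x+u$ satisfies the optimality condition of \eqref{Lasso}. It is the unique minimizer because $G$ is positive definite. The error is $u$, and \eqref{formula} follows.

(b) We first find a Gram matrix $G_*$ with cumulative coherence at most $\phi$, and a vector $u$, such that
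\begin{align}\label{kernel}
G_*u=0,\qquad s\|u\|_1<K\|u_S\|_1 .
\end{align}

If $\phi(r)=\mu r$, we may decrease $\mu$ so that $1/(K-1)<\mu<1/(2s-1)$. Use Example \ref{twoblock} with $\delta=0$. Let $u$ equal $1$ on $S$ and $-s\alpha/(N\beta)$ elsewhere. It lies in the kernel, and $\|u\|_1=1+1/\mu<K$.

If $K$ is an integer, then $K\ge3$. For small $\tau>0$ let $p=\one+\tau\one_S\in\R^K$ and $\Pi=I-pp^*/\|p\|_2^2$, and let $D$ be the diagonal part of $\Pi$. Put $G_*=D^{-1/2}\Pi D^{-1/2}$ and $u=D^{1/2}p$. As $\tau\to0$, the off-diagonal entries of $G_*$ tend to $-1/(K-1)$. For small $\tau$ their moduli are therefore at most $\phi(K-1)/(K-1)$, so
\[
\mu_1(r)\le\phi(K-1)\min\{1,r/(K-1)\}\le\phi(r).
\]
Moreover $u_i^2=p_i^2(1-p_i^2/\|p\|_2^2)$ and $p_i^2<\|p\|_2^2/2$. So $u$ is strictly larger on $S$ than off $S$, which gives \eqref{kernel}.

By \eqref{kernel}, $c=2\lambda\|u_S\|_1-(\lambda-\eps)\|u\|_1>0$. For $H>1$ let $G=(1-H^{-2})G_*+H^{-2}I$. This matrix is positive definite and still satisfies $\mu_1\le\phi$. Take $x=-Hu_S$ and $A^*z=\eps\sgn u$. The error $\hat x^L-x$ minimizes
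\[
\Phi(h)=\tfrac12\langle h,Gh\rangle-\langle A^*z,h\rangle+\lambda\big(\|x+h\|_1-\|x\|_1\big).
\]
We have $\Phi(h)\ge-(\lambda+\eps)\|h\|_1$ for all $h$, while $\Phi(Hu)=\frac12\|u\|_2^2-cH$. Therefore
\[
(\lambda+\eps)\|\hat x^L-x\|_1\ge cH-\tfrac12\|u\|_2^2\longrightarrow\infty\qquad(H\to\infty).
\]
The dimension is fixed, so the error is unbounded in every $\ell_q$ norm.

(c) The upper bound follows from \eqref{Lq}. The construction in (a), with $N=s$ and $G=\Gamma_s(\nu)$, has error $(\lambda+\eps)\one/(1-\nu)$.
\end{proof}

\begin{remark}
Let $\phi(r)=\mu r$. If $(K-1)\mu\le1$, the terms in \eqref{formula} are nonincreasing in $N$. Rewriting this condition in terms of $\lambda$ and $\eps$, we obtain
\[
\mathcal E_1(\phi)=\begin{cases}
\dfrac{s(\lambda+\eps)}{1-(s-1)\mu},&\big(1-(2s-1)\mu\big)\lambda\ge(1+\mu)\eps,\\[2mm]
\infty,&\text{otherwise}.
\end{cases}
\]
For this profile, the finite upper bound is close in spirit to the support recovery results of \cite{F,T06}. The formula identifies the smallest $\lambda$ that gives a uniform guarantee. For $\eps=\lambda/2$ the condition is $\mu\le1/(4s-1)$. So the condition $\mu<1/(2s-1)$ of \cite{WZWW} does not extend to this noise model. The two results are consistent, because $\|z\|_2$ is unbounded in the examples for (b).
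\end{remark}

\section{Oracle Inequality}\label{s4}

Following Donoho and Johnstone \cite{DJ} and Cand\`es and Tao \cite{CT}, one compares the error under Gaussian noise with the ideal risk $\sum_i\min\{\sigma^2,x_i^2\}$. Under cumulative coherence, \cite{LC} treats the Dantzig selector and remarks that its argument may not apply to the Lasso. For the Lasso, \cite[Theorem 3.2]{LC2} assumes $\mu<1/(4s)$ and has a constant proportional to $(\mu(1-4s\mu))^{-2}$. Theorem \ref{Lupper} gives the following bound.

\begin{theorem}
Let $n\ge2$, let $x$ be $s$-sparse, and let $z\sim\mathcal N(0,\sigma^2I)$. Take $\lambda=\kappa\sigma\sqrt{2\log n}$ with $\kappa>1$, and suppose that
\[
\nu=\mu_1\Big(\frac{2\kappa s}{\kappa-1}-1\Big)<1 .
\]
Then, with probability at least $1-1/\sqrt{\pi\log n}$,
\[
\|\hat x^L-x\|_2^2\le\frac{2(\kappa+1)^2\log n}{(1-\nu)^2}\sum_i\min\{\sigma^2,x_i^2\}.
\]
\end{theorem}

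\begin{proof}
Put $\eps=\sigma\sqrt{2\log n}$. Each entry of $A^*z$ has law $\mathcal N(0,\sigma^2)$. The Gaussian tail bound and a union bound give $\mathbb P(\|A^*z\|_\infty>\eps)\le1/\sqrt{\pi\log n}$. Outside this event, apply \eqref{Lq} with $q=2$ and use $f_i^2\le2(\kappa+1)^2(\log n)\min\{\sigma^2,x_i^2\}$.
\end{proof}

\begin{remark}
Since $\mu_1$ is continuous, every matrix with $\mu_1(2s-1)<1$ satisfies the hypothesis for large $\kappa$.
\end{remark}

\section{Relationship to the Restricted Eigenvalue Condition}\label{s5}

The restricted eigenvalue condition of Bickel, Ritov and Tsybakov \cite{BRT}, with parameters $s$ and $\tau>0$, asks for a positive lower bound on $\|Ah\|_2/\|h_S\|_2$ when $h\ne0$, $|S|\le s$ and $\|h_{S^c}\|_1\le\tau\|h_S\|_1$. One of the sufficient conditions in \cite[Theorem 5.2]{LC} is $\mu_1(s-1)+\tau\sqrt s\,\mu_1(s)<1$.

\begin{theorem}
The restricted eigenvalue condition holds if $\mu_1((1+\tau)s-1)<1$. More precisely, for $h,S$ as above and every real $k>(1+\tau)s$ with $\mu_1(k-1)<1$,
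\[
\|Ah\|_2^2\ge\big(1-\mu_1(k-1)\big)\Big(1-\frac{\tau^2s^2}{(k-s)^2}\Big)\|h_S\|_2^2 .
\]
\end{theorem}

\begin{proof}
Such a $k$ exists by continuity. Apply Lemma \ref{split} and put $\rho=(k-s)/(\tau s)>1$. From
\[
kt+\|v_S\|_1\le\|h\|_1\le(1+\tau)(st+\|v_S\|_1)
\]
we get $\|v_S\|_1\ge(\rho-1)st$. By the Cauchy--Schwarz inequality,
\[
Q:=\|v_S\|_2^2+2t\|v_S\|_1\ge(\rho^2-1)st^2 .
\]
Hence $\|h_S\|_2^2\le Q+st^2\le Q\rho^2/(\rho^2-1)$. On the other hand, $\|Ah\|_2^2\ge\gamma Q$ by \eqref{energy}.
\end{proof}

\begin{remark}
If $N=(1+\tau)s$ is an integer, this criterion cannot be weakened. Whenever $\phi(N-1)\ge1$, the class $\mathcal A(\phi)$ contains a matrix with Gram matrix $\Gamma_N(1)$, and its kernel vector $\one$ lies in the cone.
\end{remark}

\section{Conclusions and Discussion}\label{s6}

We have weakened the hypotheses of the stable recovery theorems of \cite{LC} and determined worst-case errors for all three programs. The constrained programs are stable under $\mu_1(2s-1)<1$. The Lasso has its own threshold, located at $\mu_1(K-1)$ with $K=2s\lambda/(\lambda-\eps)$. For integer $K$, Theorem \ref{Lexact} gives its worst-case $\ell_1$ error for every profile.

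Some questions remain open. We determined the QCBP constant exactly only for $k\ge40s/19$; at $k=2s$ and $\nu\ge5/6$ our bounds differ by a factor of $6$. We do not claim that the coefficients of $\sigma_s$ for QCBP and the Lasso are optimal. Finally, Theorem \ref{Lexact} does not cover nonlinear profiles with $\phi(K-1)>1$ when $K$ is not an integer.

\end{document}
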